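# ESTIMATING THE JUMPS OF A MIXED COMPOUND POISSON PROCESS WITHOUT THE COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $Y(\Delta)=\sum_{i=1}^{N(\Lambda\Delta)}\xi_i$. Both the law $\nu$ of the intensity $\Lambda$ and the density $f$ of the jumps are unknown, and the numbers of jumps are not recorded. Then $f$ is not identifiable, whatever the value of $\Delta$. We show that it can nevertheless be estimated when $\Delta$ grows with $n$, for jumps with positive mean and a light left tail. Suppose that $\nu$ has density $\lambda^{a-1}h(\lambda)$ near the origin, with $a$ unknown and $h$ of regularity $\beta$, and that $f$ has regularity $s$ and a moment of order $p>1$. The minimax weighted $\mathbb L^2$-risk is then of order
$$\Delta^{-2\gamma}+(\Delta^a/n)^{2s/(2s+1)},\qquad \frac1\gamma=\frac1\beta+\frac1{p-1}.$$
The first term is the squared diameter of the identified set, and the second is the minimax risk when the counts are recorded. A penalized estimator reaches this rate without knowing $a$ or $s$. A second estimator is consistent for a much wider class of mixing laws, and we prove that none is consistent for all of them.

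**Keywords.** Adaptive estimation. Decompounding. Minimax rates. Mixed compound Poisson process. Partial identification.

**AMS Classification.** 62G07, 62C20, 62M09.

## 1. INTRODUCTION

Decompounding is the recovery of the law of the terms of a random sum from observations of the sum. It was studied for Poisson sums by Buchmann and Grübel (2003) and van Es *et al.* (2007). Bøgsted and Pitts (2010) and Belomestny *et al.* (2024) allow a general law for the number of terms, provided that it is known. In insurance this law is usually unknown, because the claim frequency varies between policies. This leads to the model
$$Y(\Delta)=\sum_{i=1}^{N(\Lambda\Delta)}\xi_i .\tag{1}$$
Here $N$ is a standard Poisson process, $\Lambda>0$ has law $\nu$, the $\xi_i$ have density $f$, and all these are independent.

Comte *et al.* (2014) estimate $f$ from *i.i.d.* copies $(Y_j(\Delta))_{j\le n}$ when $\nu$ is exponential. They point out that identifiability is already lost when $\nu$ is a Gamma law with two unknown parameters. For general $\nu$, they therefore add the counts $N_j(\Lambda_j\Delta)$ to the data. Belomestny (2011, Section 2.3) meets the same obstruction for time-changed Lévy processes, and avoids it by observing several coordinates run by one clock.

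We ask whether *a long observation time can replace the counts*. For a deterministic intensity, a large $\Delta$ is a handicap. The results of Duval and Kappus (2019) need $\Delta=O(\log n)$, and Duval (2014) proves impossibility results when $\Delta$ grows polynomially. For a random intensity, long exposures have been used to estimate $\nu$ from the counts (see Fathallah (2026)). To our knowledge, their effect on the identification of $f$ has not been considered.

The starting point is simple. Set $L(v)=\mathbb Ee^{-v\Lambda}$, $F(z)=\mathbb Ee^{-z\xi}$ and $w=1-F$. If $\nu$ has a density equivalent to $c\lambda^{a-1}$ at the origin, then
$$\frac{\mathbb Ee^{-zY(\Delta)}}{\mathbb P(Y(\Delta)=0)}=\frac{L(\Delta w(z))}{L(\Delta)}\longrightarrow w(z)^{-a},\qquad\Delta\to\infty .\tag{2}$$
The limit depends on $\nu$ only through $a$. It also determines $a$, since $w(z)\sim z\,\mathbb E\xi$ at $0$.

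In Section 2, we turn this remark into an optimal procedure. A direct use of (2) leaves a bias which is in general of order at least $1/\Delta$, so we estimate correction terms together with $a$. Theorem 2.1 is a nonasymptotic risk bound for the resulting estimator with a data driven cut off. Proposition 2.1 exhibits two models with the same law of $Y(\Delta)$ whose jump densities are as far apart as this bound allows. Theorem 2.2 gives the order of the minimax risk for all $n$ and all $\Delta\ge1$, with and without the counts. Beyond an explicit value of $\Delta$, the counts no longer improve the rate.

In Section 3, we drop the power behaviour at the origin. Theorem 3.1 gives one estimator which is consistent for Gamma, lognormal and inverse Gaussian intensities, and for every intensity bounded away from zero. Proposition 3.1 shows that some assumption on $\nu$ is unavoidable. Section 4 gives examples, Section 5 the proofs, and the Appendix the classical tools.

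Several ideas are borrowed. The limit of $L(\Delta w)/L(\Delta)$ in (2) is the Gamma limit of frailty among survivors, due to Abbring and van den Berg (2007). The limits in Section 3 correspond to the family of Hougaard (1986). In duration analysis, Elbers and Ridder (1982) use a finite mean to fix an unknown power, and Ishwaran (1996) obtains rates under moment conditions. The mechanism of non-identifiability is subordination, as in Belomestny (2011). Exponential weights are used by Buchmann and Grübel (2003), and distinguished logarithms by van Es *et al.* (2007). Our cut off selection follows Comte *et al.* (2014).

## 2. MIXING DENSITIES WITH A POWER BEHAVIOUR AT THE ORIGIN

### 2.1. Notation and assumptions.

Throughout, $\Delta\ge1$. Let
$$\alpha_k=\mathbb P(N(\Lambda\Delta)=k),\qquad \Phi(z)=\mathbb Ee^{-zY(\Delta)}=L(\Delta w(z)),\qquad Q=\Phi-\alpha_0 .$$
Let $Z$ be the number of null observations and $n_0=\mathbb EZ=n\alpha_0$. The empirical counterparts are
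$$\hat\alpha_0=\frac Zn,\qquad\hat\Phi(z)=\frac1n\sum_{j=1}^ne^{-zY_j(\Delta)},\qquad\hat Q=\hat\Phi-\hat\alpha_0 .$$

The loss is given by the norm $\|g\|^2=\int e^{-2x}g(x)^2dx$, which controls the $\mathbb L^2$-norm on each bounded interval. By Plancherel's formula, $2\pi\|f\|^2=\int|F(1-iu)|^2du$. We set
$$f_m(x)=\frac{e^x}{2\pi}\int_{-m}^me^{-iux}F(1-iu)\,du .$$

Fix $\rho\in(0,1)$, $p>1$, $\beta>0$, $0<a_0\le a_1$ and $M,K>0$. Put $\ell=\lceil\beta\rceil-1$ and $r=\lceil p\rceil-1$.

**(H1)** $\mathbb Ee^{-5\xi}\le\rho^5$, $\mathbb E|\xi|^p\le M$ and $f\le M$.

**(H2)** On $(0,1)$, $\nu$ has a density $\lambda^{a-1}h(\lambda)$, where $a\in[a_0,a_1]$, $h(0)\ge1/K$ and
$$\|h\|_\beta:=\sum_{j=0}^\ell\sup_{[0,1]}|h^{(j)}|+\sup_{0\le x<y\le1}\frac{|h^{(\ell)}(y)-h^{(\ell)}(x)|}{(y-x)^{\beta-\ell}}\le K .$$

Let $\mathcal V$ be the set of laws satisfying (H2). For $s,B>0$, let $\mathcal F_s$ be the set of densities satisfying (H1) and $\int(1+u^2)^s|F(1-iu)|^2du\le B$.

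The number $5$ and the interval $(0,1)$ only fix units. After a change of scale, (H1) holds for any bounded density with a positive mean, a moment of order $p$ and an exponential moment on the left. Assumption (H2) puts no constraint on $\nu$ on $[1,\infty)$.

By Jensen's inequality, (H1) implies
$$|F(z)|\le\rho^{\operatorname{Re}z}\quad(0\le\operatorname{Re}z\le5),\qquad\mathbb E\xi\ge-\log\rho .\tag{3}$$
Under (H2), $h$ is bounded, and it exceeds $1/(2K)$ on a fixed neighbourhood of $0$. Hence, uniformly over $\mathcal V$ and $\Delta\ge1$,
$$\alpha_0\asymp\alpha_1\asymp\Delta^{-a}.\tag{4}$$

The results involve an exponent which depends on whether $a$ is known:
$$\gamma=\frac{\beta(p-1)}{\beta+p-1}\quad\text{if }a_0<a_1,\qquad\gamma=\min\Big(\beta,\frac{\beta p}{\beta+p-1}\Big)\quad\text{if }a_0=a_1 .\tag{5}$$

### 2.2. Parameter estimation.

For $c\in\mathbb R^\ell$, define
$$P(x;a,c)=e^{-x/a}+\sum_{j=1}^\ell c_je^{(j-1)x/a}.$$
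We shall see that $w$ is nearly proportional to such a function of $\log\Phi$. Near $0$, $w$ is also close to a polynomial without constant term. We estimate the parameters by matching these two descriptions at the scale
$$t=\Delta^{-\beta/(\beta+p-1)},\qquad\text{for which}\qquad t^{p-1}=(\Delta t)^{-\beta}=:\delta .\tag{6}$$

Let $t_i=2^{-i}t$ and $\hat y_i=\log(\hat\Phi(t_i)/\hat\Phi(t))$. For $\vartheta=(a,d,b)\in[a_0,a_1]\times\mathbb R^\ell\times\mathbb R^r$, let $\mathcal R(y,\vartheta)$ be the vector with coordinates
$$\mathcal R_i(y,\vartheta)=P(y_i;a,d)-\sum_{k=1}^rb_k2^{-ik},\qquad0\le i\le\ell+r .$$
Write $|\cdot|$ for the $\ell^1$-norm of vectors, and $b^0=(1,0,\dots,0)$. Let $\hat\vartheta=(\hat a,\hat d,\hat b)$ be a measurable minimizer of $|\mathcal R(\hat y,\cdot)|$ over the compact set
$$\Theta=\{\vartheta:\ a\in[a_0,a_1],\ |d|+|b-b^0|\le1/(2+\log\Delta)\}.$$
Finally, set $\hat c_j=\hat d_j\,(\hat\alpha_0/\hat\Phi(t))^{j/\hat a}$. As $\hat\alpha_0\le\hat\Phi(t)$, we have $|\hat c|\le1/2$.

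### 2.3. Estimation of $f$ and cut off selection.

If $Z=0$, or if $\hat\Phi(1-iu)$ vanishes for some $|u|\le Z$, we set $\hat f=0$. Otherwise, let $\hat x(u)$ be the continuous logarithm of $\hat\Phi(1-iu)/\hat\alpha_0$ on $[-Z,Z]$ which is real at $0$. For $m\le Z$, define
$$\hat F(1-iu)=1-\frac{P(\hat x(u);\hat a,\hat c)}{P(0;\hat a,\hat c)},\qquad\hat f_m(x)=\frac{e^x}{2\pi}\int_{-m}^me^{-iux}\hat F(1-iu)\,du .\tag{7}$$
The cut off is
$$\hat m=\arg\min_{m\in\{1,2,4,\dots\},\ m\le Z}\Big(-\|\hat f_m\|^2+\kappa\frac mZ\Big).$$
The estimator $\hat f$ is the projection of $\hat f_{\hat m}$ on the ball $\{\|g\|^2\le M\}$. This ball contains $f$, by (H1) and (3).

**Theorem 2.1.** *Assume (H1) and (H2). There is a constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, all $n\ge1$ and all $\Delta\ge1$,*
$$\mathbb E\|\hat f-f\|^2\le C\Big\{\inf_{m\ge1}\Big(\|f-f_m\|^2+\frac m{n_0}\Big)+\Delta^{-2\gamma}+\frac{\log(2+n_0)}{n_0}\Big\}.$$
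*Here $\kappa_0$ depends only on $\rho,p,M,\beta,K,a_0,a_1$, and $C$ depends only on these and on $\kappa$.*

For $f\in\mathcal F_s$, we have $\|f-f_m\|^2\le Bm^{-2s}$. With (4), and since the loss is bounded, this gives
$$\mathbb E\|\hat f-f\|^2\le C(\Delta^{-2\gamma}+\psi_a),\qquad\psi_a=\min\big(1,(\Delta^a/n)^{2s/(2s+1)}\big).\tag{8}$$
The estimator uses neither $s$ nor the true value of $a$.

**Remark 1.** If $a_0=a_1=1$ and $\beta\le1$, then (7) reduces to $\hat F=\hat Q/\hat\Phi$. Up to a factor tending to $1$, this is formula (11) of Comte *et al.* (2014), moved to the line $\operatorname{Re}z=1$. That formula is an identity only for special $\nu$. By Theorem 2.2 below, the estimator it suggests is nevertheless rate optimal over the class of Lipschitz mixing densities which are positive at $0$.

### 2.4. Lower bounds and optimal rates.

The term $\Delta^{-2\gamma}$ does not decrease with $n$. It comes from an exact lack of identifiability, which occurs around every $f$.

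**Proposition 2.1.** *There are $K_0,c>0$, depending only on $\rho,p,\beta,a_0,a_1$, with the following property. For $K\ge K_0$ and $\Delta\ge1$, there are $\nu,\tilde\nu\in\mathcal V$ such that, for each $f\in\mathcal F_s$ with $\mathbb E|\xi|^p\le M/2$, some $\tilde f\in\mathcal F_s$ satisfies*
$$\|\tilde f-f\|\ge c\,\Delta^{-\gamma}\|f\|,$$
*while $Y(\Delta)$ has the same law under $(\nu,f)$ and under $(\tilde\nu,\tilde f)$.*

Let
$$\mathfrak R(n,\Delta)=\inf_{\check f}\ \sup_{\nu\in\mathcal V,\,f\in\mathcal F_s}\mathbb E\|\check f-f\|^2,$$
where the infimum is over estimators based on $(Y_j(\Delta))_{j\le n}$. Define $\mathfrak R^{\rm counts}(n,\Delta)$ in the same way for estimators based on $(N_j(\Lambda_j\Delta),Y_j(\Delta))_{j\le n}$.

**Theorem 2.2.** *Let $K,M,B$ be large enough, given $\rho,p,\beta,s,a_0,a_1$. Then, uniformly in $n\ge1$ and $\Delta\ge1$,*
$$\mathfrak R(n,\Delta)\asymp\Delta^{-2\gamma}+\psi_{a_1},\qquad\mathfrak R^{\rm counts}(n,\Delta)\asymp\psi_{a_1}.$$
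*Moreover, the supremum of $\|f-\tilde f\|$, over pairs of models in $\mathcal V\times\mathcal F_s$ giving the same law to $Y(\Delta)$, is of order $\Delta^{-\gamma}$.*

Without the counts, uniformly consistent estimation is thus possible if and only if $1\ll\Delta\ll n^{1/a_1}$. The two minimax risks have the same order if and only if
$$\Delta\gtrsim\Delta^*:=n^{s/(\gamma(2s+1)+a_1s)} .$$
The best observation time without the counts is of order $\Delta^*$, and it gives the rate
$$n^{-2s/(2s+1+a_1s/\gamma)}.\tag{9}$$
As $\beta$ and $p$ grow, this exponent tends to $2s/(2s+1)$, the one for $n$ direct observations of the jumps.

## 3. GENERAL MIXING DISTRIBUTIONS

### 3.1. A consistent estimator.

Let $\mu(v)=-L'(v)/L(v)=\mathbb E(\Lambda\mid N(\Lambda v)=0)$. This is the mean intensity of the policies with no claim up to time $v$. We replace (H2) by the following assumption.

**[B]** The function $\mu$ is regularly varying at infinity.

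Write its index as $\theta-1$. The function $\mu$ is nonincreasing, and it is not integrable at infinity because $L(\infty)=0$. Hence $\theta\in[0,1]$. We do not assume that $\theta$ is known.

Fix $z_0\in(0,1]$ such that $F(2z)\le F(z)$ for all $z\in(0,z_0]$ and all $f$ satisfying (H1). Such a $z_0$ exists by (14) below. For $0<z\le z_0$, set
$$G_\theta(x)=\int_x^1v^{\theta-1}dv,\qquad\mathcal G_{\theta,f}(z)=\frac{G_\theta(w(z))}{G_\theta(w(z_0))},\qquad\hat{\mathcal G}(z)=\frac{\log(\hat\Phi(z)/\hat\alpha_0)}{\log(\hat\Phi(z_0)/\hat\alpha_0)},$$
with $\hat{\mathcal G}=1$ if $Z\in\{0,n\}$. Let $\operatorname{dist}(g_1,g_2)=\int_0^{z_0}\min(1,|g_1-g_2|)$. Choose $(\check\theta,\check f)$ in a fixed countable dense subset of $[0,1]\times\mathcal F_s$ so as to minimize $\operatorname{dist}(\hat{\mathcal G},\mathcal G_{\theta,f})$ up to $1/n$.

**Theorem 3.1.** *Assume that $f\in\mathcal F_s$ and that* [B] *holds. If $\Delta=\Delta_n\to\infty$ and $n\min(\alpha_0,\alpha_1)\to\infty$, then $\|\check f-f\|\to0$ in probability.*

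The last condition asks that many policies have no claim and that many have exactly one. We need not know which policies have exactly one. For any $\nu$, the condition holds as soon as $\Delta_n=o(\log n)$.

### 3.2. An assumption on $\nu$ is needed.

**Proposition 3.1.** *Let $\Delta_n\to\infty$, and let $f\in\mathcal F_s$ satisfy $\mathbb E|\xi|^p\le M/2$. There is $\tilde f\in\mathcal F_s$ with the following property. For every sequence of estimators based on $(Y_j(\Delta_n))_{j\le n}$, there is a fixed law $\nu$ with mean at most $1$ such that the sequence is inconsistent under $(\nu,f)$ or under $(\nu,\tilde f)$.*

This holds however slowly $\Delta_n$ grows. In contrast, when $\Delta_n=o(\log n)$ and the counts are recorded, the policies with one claim give a consistent estimator for every $\nu$.

## 4. EXAMPLES AND SCOPE

* *Densities positive at the origin.* Take $a_0=a_1=1$ and $\beta=1$, so that $\gamma=1$. For $s=2$, we get $\Delta^*=n^{2/7}$, and the optimal rate is $n^{-4/7}$.
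* *Gamma distribution with both parameters unknown.* Here (H2) holds for every $\beta$. If $\xi$ has moments of all orders, a suitable power $\Delta$ of $n$ gives the rate $n^{-2s/(2s+1)+\varepsilon}$, for any given $\varepsilon>0$.
* *Intensities bounded away from zero.* The function $\mu$ tends to $\operatorname{ess\,inf}\Lambda>0$, so [B] holds with $\theta=1$. This covers all the non-exponential mixing laws in the simulations of Comte *et al.* (2014).
* *Inverse Gaussian and lognormal distributions.* In the first case $\mu(v)=c(1+c'v)^{-1/2}$, so $\theta=1/2$. In the second, Laplace's method gives $\mu(v)\sim c\log(v)/v$, so $\theta=0$.

The results do not cover centered jumps or the unweighted $\mathbb L^2(\mathbb R)$-loss, and the estimator of Section 2 uses the values of $\beta$ and $p$.

## 5. PROOFS

### 5.1. Three lemmas.

In Sections 5.1 and 5.2, all constants and $O$-terms depend only on $\rho,p,M,\beta,K,a_0,a_1$. The three lemmas assume (H1), (H2) and $\Delta\ge\Delta_0$, where $\Delta_0$ is a large enough constant. We write $\operatorname{Log}$ for the principal logarithm.

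**Lemma 5.1.** *There are real numbers $A\asymp1$ and $A_1,\dots,A_\ell=O(1)$ such that, for large real $v$, $L(v)=(Av)^{-a}(1+O(v^{-\min(\beta,1)}))$ and $V=L^{-1/a}$ satisfies*
$$V(v)+\sum_{j=1}^\ell A_jV(v)^{1-j}=Av\,(1+O(|v|^{-\beta})).\tag{10}$$
*On the disc $|\zeta|\le\rho$, the function $L(\Delta(1-\zeta))/\alpha_0$ has a holomorphic logarithm $x(\zeta)$, real for real $\zeta$. With $c_j=A_j\alpha_0^{j/a}$,*
$$|x(\zeta)|\le C|\zeta|,\qquad\Big|1-\frac{P(x(\zeta);a,c)}{P(0;a,c)}-\zeta\Big|\le C\Delta^{-\beta}|\zeta| .\tag{11}$$
*In particular, for $1\le\operatorname{Re}z\le5$,*
$$|\Phi(z)|\asymp\alpha_0,\qquad|Q(z)|\le C\alpha_0|F(z)| .\tag{12}$$

*Proof.* We work with large $v$ in the sector $|v|\le2\operatorname{Re}v/(1-\rho)$. Insert the expansion $h(\lambda)=\sum_{j\le\ell}h^{(j)}(0)\lambda^j/j!+O(\lambda^\beta)$ in the integral defining $L$. The integrals over $[1,\infty)$ are $O(e^{-\operatorname{Re}v})$. With $A^{-a}=h(0)\Gamma(a)$, we obtain
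$$L(v)=(Av)^{-a}J(v),\qquad J(v)=1+\sum_{j=1}^\ell J_jv^{-j}+O(|v|^{-\beta}),$$
where the $J_j$ are real and bounded. For $|v|$ large, $|J-1|\le1/2$, and we extend $V$ to the sector by $V(v)=Av\,J(v)^{-1/a}$.

For $0\le j\le\ell$, we have $V^{1-j}/(Av)=(Av)^{-j}J^{(j-1)/a}$. Up to $O(|v|^{-\beta})$, this equals $A^{-j}v^{-j}$ plus a combination of $v^{-j-1},\dots,v^{-\ell}$ with bounded real coefficients. We can thus choose $A_1,\dots,A_\ell$ successively so as to cancel the powers $v^{-1},\dots,v^{-\ell}$. This proves (10) in the whole sector.

The points $\Delta(1-\zeta)$, $|\zeta|\le\rho$, lie inside the sector. Set
$$x(\zeta)=-a\operatorname{Log}(1-\zeta)+\operatorname{Log}J(\Delta(1-\zeta))-\operatorname{Log}J(\Delta).$$
This is a bounded logarithm of $L(\Delta(1-\zeta))/\alpha_0$, and $V(\Delta(1-\zeta))=\alpha_0^{-1/a}e^{-x(\zeta)/a}$. Dividing (10) at $\Delta(1-\zeta)$ by (10) at $\Delta$ gives
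$$P(x(\zeta);a,c)/P(0;a,c)=1-\zeta+O(\Delta^{-\beta}).$$
The two functions bounded in (11) are holomorphic and vanish at $0$, so (11) follows from Schwarz's lemma. Finally, (12) follows from (3) and $\Phi(z)=\alpha_0e^{x(F(z))}$. □

**Lemma 5.2.** *Let $\omega$ be the maximum of $|\hat\alpha_0/\alpha_0-1|$ and of the $|\hat\Phi(t_i)/\Phi(t_i)-1|$, $0\le i\le\ell+r$. Then $\mathbb E\omega^2\le C/n_0$ and $|c|\le1/2$. There is a constant $\omega_0>0$ such that, on $\{\omega\le\omega_0\}$,*
$$|\hat a-a|+|\hat c-c|\le C(\Delta^{-\gamma}+\omega).\tag{13}$$

*Proof. Step 1: the stochastic error.* Since $r<p\le r+1$, the Taylor remainder of order $r$ of $e^{-y}$ is at most $C|y|^p(1+e^{-y})$ on $\mathbb R$. By (H1) and (3),
$$w(z)=\sum_{k=1}^rw_kz^k+O(z^p)\quad(0\le z\le1),\qquad w_k=O(1),\quad w_1=\mathbb E\xi\ge-\log\rho .\tag{14}$$
Both $t$ and $1/(\Delta t)$ are negative powers of $\Delta$. So, for some constant $\varepsilon>0$,
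$$\Phi(t_i)=(A\Delta w_1t_i)^{-a}(1+O(\Delta^{-\varepsilon})),\qquad-1\le i\le\ell+r .\tag{15}$$
Hence $\operatorname{Var}\hat\Phi(t_i)\le\Phi(t_{i-1})/n\le C\Phi(t_i)/n$. As $\Phi(t_i)\ge\alpha_0$ and $\operatorname{Var}\hat\alpha_0\le\alpha_0/n$, we get $\mathbb E\omega^2\le C/n_0$.

*Step 2: the target parameter.* Define
$$y_i=\log\frac{\Phi(t_i)}{\Phi(t)},\qquad d_j=A_j\Phi(t)^{j/a},\qquad b_k=A\Delta\Phi(t)^{1/a}w_kt^k,\qquad\vartheta=(a,d,b).$$
By (15), after decreasing $\varepsilon$, the quantities $y_i-ai\log2$, $d$ and $b-b^0$ are $O(\Delta^{-\varepsilon})$. Thus $\vartheta\in\Theta$, and $|c|\le|d|\le1/2$. Apply (10) at $v=\Delta w(t_i)$, multiply by $\Phi(t)^{1/a}$ and use (14). This gives
$$|\mathcal R(y,\vartheta)|\le C\big(t^{p-1}+(\Delta t)^{-\beta}\big)=2C\delta .\tag{16}$$

*Step 3: stability.* We claim that there is $\varepsilon_1>0$ with the following property. Let $\vartheta'=(a',d',b')$ and $\vartheta''=(a'',d'',b'')$, with $a',a''\in[a_0,a_1]$. Suppose that $d'$, $d''$, $b'-b^0$, $b''-b^0$ and $y'-(a'i\log2)_i$ all have norm at most $\varepsilon_1$. Then
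$$|\mathcal R(y',\vartheta'')-\mathcal R(y',\vartheta')|\ge\varepsilon_1|\vartheta''-\vartheta'| .\tag{17}$$

Otherwise, take a sequence of counterexamples with $\varepsilon_1\to0$, along which $a'\to a_*$ and $a''\to a_{**}$. The left side of (17) tends to $0$. Its coordinate $i=1$ tends to $2^{-a_*/a_{**}}-2^{-1}$, so $a_{**}=a_*$. Thus $\vartheta'$ and $\vartheta''$ have the same limit $(a_*,0,b^0)$. Since $\mathcal R$ is continuously differentiable,
$$\mathcal R(y',\vartheta'')-\mathcal R(y',\vartheta')=\mathcal J(\vartheta''-\vartheta')+o(|\vartheta''-\vartheta'|),$$
where $\mathcal J$ is the Jacobian in $\vartheta$ at the limit point. Up to nonzero factors, its columns are
$$(i2^{-i})_i,\qquad(2^{(j-1)i})_i\quad(1\le j\le\ell),\qquad(2^{-ki})_i\quad(1\le k\le r).$$
This is a square confluent Vandermonde matrix, with distinct nodes $2^{\ell-1},\dots,2^{-r}$ and the node $1/2$ doubled. It is invertible, which is a contradiction.

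*Step 4: conclusion.* For $\omega\le1/2$, we have $|\hat y-y|\le C\omega$. By (16) and the definition of $\hat\vartheta$,
$$|\mathcal R(\hat y,\hat\vartheta)|\le|\mathcal R(\hat y,\vartheta)|\le C(\delta+\omega).$$
For $\omega_0$ small and $\Delta_0$ large, (17) applies to $(\hat y,\vartheta,\hat\vartheta)$ and gives $|\hat\vartheta-\vartheta|\le C(\delta+\omega)$.

Put $x_0=\log(\Phi(t)/\alpha_0)$ and $\hat x_0=\log(\hat\Phi(t)/\hat\alpha_0)$. Both are nonnegative, and $|\hat x_0-x_0|\le C\omega$. We have $c_j=d_je^{-jx_0/a}$ and $\hat c_j=\hat d_je^{-j\hat x_0/\hat a}$, and $e^{-x_0/a}\le Ct$ by (4) and (15). The map $(x,a)\mapsto e^{-jx/a}$ is Lipschitz on $[0,\infty)\times[a_0,a_1]$. Therefore
$$|\hat c-c|\le C(t\delta+\omega+|\hat a-a|).$$
If $a_0<a_1$, then $\delta=\Delta^{-\gamma}$. If $a_0=a_1$, then $\hat a=a$ and $t\delta=t^p\le\Delta^{-\gamma}$. In both cases (13) follows. □

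**Lemma 5.3.** *Assume $n_0\ge1$. Let $X(u)=(\hat Q-Q)(1-iu)/\alpha_0$ and $U_m=\int_{-m}^m|X|^2$. Then, for some constant $C_1$ and all $1\le m\le2n_0$,*
$$\mathbb E\sup_{|u|\le2n_0}|X(u)|^4\le\frac C{n_0},\qquad\mathbb E\Big(U_m-2C_1\frac m{n_0}\Big)_+\le\frac C{n_0}.$$

*Proof.* Write $Y_j=Y_j(\Delta)$, $e_j(u)=e^{-(1-iu)Y_j}\mathbf 1_{Y_j\ne0}$ and $\tilde e_j=e_j-\mathbb Ee_j$. Then $X=n_0^{-1}\sum_j\tilde e_j$. For $k\in\{2,4\}$, (12) gives
$$\mathbb E\big(|e_1(u)|^k+|e_1'(u)|^k\big)\le C\big(\Phi(k-1)+\Phi(k+1)\big)\le C\alpha_0 .$$
Expanding the moments of the sum, we get $\mathbb E|X(u)|^2\le C/n_0$ and $\mathbb E(|X(u)|^4+|X'(u)|^4)\le C/n_0^2$. On a unit interval, $\sup|X|^4\le C\int(|X|^4+|X'|^4)$. Summing over $O(n_0)$ such intervals proves the first bound.

We also have $\mathbb EU_m\le C_1m/n_0$ for some $C_1$. Regard $\mathbb L^2([-m,m],\mathbb C)$ as a real Hilbert space, with scalar product $(\cdot,\cdot)$. Then
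$$n_0^4\operatorname{Var}U_m\le n\,\mathbb E(\tilde e_1,\tilde e_1)^2+2n^2\,\mathbb E(\tilde e_1,\tilde e_2)^2 .$$
The first expectation is at most $Cm^2\alpha_0$. In the second, centering in each variable decreases the second moment. So it is at most
$$\mathbb E\Big|\int_{-m}^me_1\overline{e_2}\Big|^2=\int_{-m}^m\!\int_{-m}^m|Q(2-i(u-v))|^2du\,dv\le Cm\alpha_0^2\int e^{-4x}f(x)^2dx\le Cm\alpha_0^2,$$
by (12), Plancherel's formula and (H1). Hence $\operatorname{Var}U_m\le Cm/n_0^2$ for $m\le2n_0$. To conclude, apply $(y-k)_+\le y^2/(4k)$ with $y=U_m-\mathbb EU_m$ and $k=C_1m/n_0$. □

### 5.2. Proof of Theorem 2.1.

The loss never exceeds $4M$. We may therefore assume that $\Delta\ge\Delta_0$ and $n_0\ge4$, and restrict the infimum to $m\le n_0/4$. After rounding up, it is enough to treat a power of two $m\le n_0/2$.

For a small constant $\omega_1\le\min(\omega_0,1/2)$, let
$$\Omega=\Big\{\omega\le\omega_1,\ \sup_{|u|\le2n_0}|X(u)|\le\omega_1\Big\}.$$
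By Lemmas 5.2 and 5.3, $\mathbb P(\Omega^c)\le C/n_0$. We now work on $\Omega$, where $n_0/2\le Z\le2n_0$.

Let $|u|\le Z$, and evaluate all transforms at $1-iu$. By (12),
$$\Big|\frac{\hat\Phi}{\hat\alpha_0}-\frac\Phi{\alpha_0}\Big|=\Big|\frac{\hat Q}{\hat\alpha_0}-\frac Q{\alpha_0}\Big|\le2|X(u)|+C\omega|F| .$$
Since $|\Phi|/\alpha_0$ is bounded below, the ratio $\hat\Phi\alpha_0/(\hat\alpha_0\Phi)$ is within $1/2$ of $1$ if $\omega_1$ is small. So $\hat x(u)$ is well defined and equals $x(F)+\operatorname{Log}(\hat\Phi\alpha_0/(\hat\alpha_0\Phi))$. It follows that
$$|\hat x(u)-x(F)|\le C(|X(u)|+\omega|F|).$$

The function $1-P(x;a,c)/P(0;a,c)$ has bounded derivatives of orders one and two for $|x|\le C$, $a\in[a_0,a_1]$ and $|c|\le1/2$. It vanishes at $x=0$, so its gradient in $(a,c)$ is $O(|x|)$. From (11), (13) and $\gamma\le\beta$, we deduce
$$|\hat F-F|\le C|X(u)|+C(\Delta^{-\gamma}+\omega)|F| .$$
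As $\|f\|^2\le M$, integration gives, for all $m'\le Z$,
$$\|\hat f_{m'}-f_{m'}\|^2\le C_2U_{m'}+C(\Delta^{-2\gamma}+\omega^2).\tag{18}$$

Now take $m'=\max(m,\hat m)$. The definition of $\hat m$ and the inequality $-\|\hat f_m\|^2\le\|f_m\|^2-2\langle f_m,\hat f_m\rangle$ yield
$$\|\hat f_{\hat m}-f\|^2\le\|f_m-f\|^2+2\langle\hat f_{\hat m}-f_m,\hat f_{m'}-f_{m'}\rangle+\kappa(m-\hat m)/Z .$$
The middle term is at most $\frac12\|\hat f_{\hat m}-f\|^2+\frac12\|f_m-f\|^2+4\|\hat f_{m'}-f_{m'}\|^2$, and $m-\hat m\le2m-m'$. Hence
$$\|\hat f_{\hat m}-f\|^2\le3\|f_m-f\|^2+8\kappa\frac m{n_0}+8\|\hat f_{m'}-f_{m'}\|^2-\kappa\frac{m'}{n_0}.$$
Let $\kappa\ge\kappa_0:=16C_1C_2$. By (18), the last two terms together are at most
$$8C_2\sum_{k\ge0:\,2^k\le2n_0}\Big(U_{2^k}-2C_1\frac{2^k}{n_0}\Big)_++C(\Delta^{-2\gamma}+\omega^2).$$
By Lemmas 5.2 and 5.3, the expectation of this quantity is at most $C(\Delta^{-2\gamma}+\log(2+n_0)/n_0)$. The final projection does not increase the loss. □

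### 5.3. Proof of Proposition 2.1.

Here constants depend only on $\rho,p,\beta,a_0,a_1$. The idea is to group the jumps into clusters and to regard each cluster as a single jump.

*Step 1: the clusters.* Let $\epsilon=\epsilon_0\Delta^{-\gamma}$, where $\epsilon_0\le1/2$ is a small constant. Let $R=1$ if $a_0=a_1$ and $\beta\le1$, and $R=1/t$ otherwise. Put $q=R/(1+R)\ge1/2$ and $\tau=R/\Delta\le1$. We distinguish two cases.

* Case I ($a_0<a_1$): $\quad T(\zeta)=(1-q\zeta)^{-\epsilon}$ and $\eta=a_1\epsilon$.
* Case II ($a_0=a_1$): $\quad T(\zeta)=1-\epsilon+\epsilon/(1-q\zeta)$ and $\eta=\epsilon(1+R)/(1-\epsilon)$.

By (5) and (6), $\epsilon R^{p-1}=\epsilon_0$ in Case I and $\epsilon R^p\le\epsilon_0$ in Case II. In both cases,
$$\eta\le C\epsilon_0\tau^\beta .\tag{19}$$

The Taylor coefficients $T_k$ of $T$ decrease from $T_0=1$ to $0$. So there is a random integer $\Xi\ge1$ with $\mathbb P(\Xi>k)=T_k$, and
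$$1-\mathbb E\zeta^\Xi=\sigma(1-\zeta),\qquad\text{where }\sigma(v)=v\,T(1-v).$$
For $k\ge1$, we have $T_k=q^k(\epsilon/k)\prod_{1\le j<k}(1+\epsilon/j)\le C\epsilon k^{\epsilon-1}q^k$ in Case I, and $T_k=\epsilon q^k$ in Case II. Moreover $q^k\le e^{-k/(2R)}$, and $R^\epsilon\le C$ in Case I. Hence, for $\epsilon_0$ small,
$$\mathbb E\,\Xi^p\le1+C\sum_{k\ge1}k^{p-1}T_k\le1+C\epsilon_0\le2 .$$

*Step 2: the second jump density.* Let $\tilde f$ be the density of $\xi_1+\dots+\xi_\Xi$, with transform $\tilde F=\mathbb EF^\Xi$. Then $\tilde f\le M$, and $|\tilde F|\le|F|$ on the strip $0\le\operatorname{Re}z\le5$. By Minkowski's inequality, the $p$-th absolute moment of $\tilde f$ is at most $\mathbb E\,\Xi^p\;\mathbb E|\xi|^p\le M$. Thus $\tilde f\in\mathcal F_s$.

For $|\zeta|\le\rho$, we have $|T(\zeta)-1|\ge c\epsilon|\zeta|$. This is immediate in Case II. In Case I, $k=-\operatorname{Log}(1-q\zeta)$ satisfies $c|\zeta|\le|k|\le C$, and $|e^{\epsilon k}-1|\ge\epsilon|k|/2$ for $\epsilon_0$ small. Since $F-\tilde F=(1-F)(T(F)-1)$, Plancherel's formula gives $\|\tilde f-f\|\ge c\epsilon\|f\|$.

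*Step 3: the two mixing laws.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\tilde\nu$ be the probability with density $c_*\lambda^{a_1-1}\chi(\lambda)$, and let $\tilde L$ be its Laplace transform. Then $\tilde\nu\in\mathcal V$ for $K$ large.

The derivative $\sigma'(v)$ equals, in Cases I and II respectively,
$$(1+R)^\epsilon\big[(1-\epsilon)(1+Rv)^{-\epsilon}+\epsilon(1+Rv)^{-\epsilon-1}\big]\qquad\text{and}\qquad1-\epsilon+\epsilon(1+R)(1+Rv)^{-2}.$$
Both are completely monotone. So $S(v)=\Delta\sigma(v/\Delta)$ is a Bernstein function with $S(0)=0$ and $S(\infty)=\infty$. By Lemma 6.1, $L=\tilde L\circ S$ is the Laplace transform of a probability $\nu$ on $(0,\infty)$. By construction,
$$L(\Delta(1-\zeta))=\tilde L\big(\Delta(1-\mathbb E\zeta^\Xi)\big),\qquad|\zeta|\le1 .\tag{20}$$
Taking $\zeta=F(-iu)$ shows that $(\nu,f)$ and $(\tilde\nu,\tilde f)$ give $Y(\Delta)$ the same characteristic function.

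It remains to prove that $\nu\in\mathcal V$, with a bound $K$ independent of $\Delta$. Write
$$L=c_*\Gamma(a_1)S^{-a_1}-\varrho\circ S,\qquad\varrho(v)=c_*\int_1^\infty e^{-v\lambda}\lambda^{a_1-1}(1-\chi(\lambda))\,d\lambda .\tag{21}$$
We invert the two terms separately.

*Step 4: the remainder.* Integration by parts gives $|\varrho(v)|\le C_k|v|^{-k}$ for all $k$ and $\operatorname{Re}v\ge1$. On this half-plane, Lemma 6.1 gives $\operatorname{Re}S(v)\ge S(1)=T(1-1/\Delta)\ge1$. The explicit formulas give $|S(v)|\ge|v|^{1/2}/2$ there. So $\varrho\circ S$ decreases faster than any power on the half-plane, uniformly in $\Delta$. For $v>1$, it is therefore the Laplace transform of
$$\varrho_1(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{\lambda z}\varrho(S(z))\,dz .$$
This function is smooth on $\mathbb R$, with $|\varrho_1^{(k)}(\lambda)|\le C_ke^\lambda$. Moving the contour to the right shows that it vanishes for $\lambda\le0$. By Taylor's formula at $0$, for $a\in[a_0,a_1]$, the function $\lambda^{1-a}\varrho_1(\lambda)$ vanishes at $0$ and has $\|\cdot\|_\beta$-norm at most $C$.

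*Step 5: the main term.* For $v>0$, we have $S(v)^{-a_1}=A_*v^{-a}\Psi(1/(\tau v))$, where

* in Case I, $\ a=a_1-\eta$, $\ A_*=(q/\Delta)^\eta$, $\ \Psi(y)=(1+y)^\eta$;
* in Case II, $\ a=a_1$, $\ A_*=(1-\epsilon)^{-a_1}$, $\ \Psi(y)=\big(1+\eta y/(1+y)\big)^{-a_1}$.

In Case I, $\eta\log(2\Delta)\le C\epsilon_0$. So for $\epsilon_0$ small, in both cases, $a\in[a_0,a_1]$, $A_*\in[1/2,2]$ and $\eta\le\min(\beta,1/6)$.

On the sector $|\arg y|\le3\pi/4$, we have $|1+y|\ge(1+|y|)/3$. Hence $\Psi$ is holomorphic near this sector, $\Psi(0)=1$, and
$$|\Psi^{(j)}(y)|\le C\eta(1+|y|)^{\eta-1},\qquad1\le j\le\ell+1 .\tag{22}$$
Let $\mathcal C$ be the boundary of $\{|z|\ge1,\ |\arg z|\le3\pi/4\}$, oriented upwards. The function $v^{-a}\Psi(1/(\tau v))$ is $O(|v|^{-a})$ at infinity in the sector. By Fubini's theorem and Cauchy's formula, it is for $v>1$ the Laplace transform of
$$\frac1{2\pi i}\int_{\mathcal C}e^{\lambda z}z^{-a}\Psi\Big(\frac1{\tau z}\Big)dz=\lambda^{a-1}H(\lambda/\tau),\qquad H(x)=\frac1{2\pi i}\int_{\mathcal C}e^zz^{-a}\Psi(x/z)\,dz .$$
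The equality follows by rescaling $z$ and deforming $\lambda\mathcal C$ into $\mathcal C$. Hankel's formula gives $H(0)=1/\Gamma(a)$.

If $\beta>1$, then (22) gives $|H^{(j)}|\le C\eta$ on $[0,\infty)$ for $1\le j\le\ell+1$. If $\beta\le1$, it gives $|H'(x)|\le C\eta x^{\beta-1}$, because $\eta\le\beta$. In both situations $H^{(\ell)}$ is Hölder of order $\beta-\ell$ on $[0,\infty)$, with constant $C\eta$. As $\tau\le1$, (19) yields
$$\|H(\cdot/\tau)\|_\beta\le C(1+\eta\tau^{-\beta})\le C .$$

By (21) and the uniqueness of Laplace transforms, $\nu$ has density $\lambda^{a-1}h(\lambda)$ with
$$h(\lambda)=c_*\Gamma(a_1)A_*H(\lambda/\tau)-\lambda^{1-a}\varrho_1(\lambda).$$
We have shown that $\|h\|_\beta\le C$ and $h(0)=c_*\Gamma(a_1)A_*/\Gamma(a)\ge1/C$. □

### 5.4. Proof of Theorem 2.2.

The upper bound on $\mathfrak R$ is (8). If two models give the same law to $Y(\Delta)$, apply (8) to both and let $n\to\infty$. This gives $\|f-\tilde f\|\le C\Delta^{-\gamma}$. Conversely, apply Proposition 2.1 to the Gaussian density $\varphi$ defined below. This proves the last assertion of the theorem, and the bound $\mathfrak R\ge c\Delta^{-2\gamma}$. Since $\mathfrak R\ge\mathfrak R^{\rm counts}$, it remains to show that $\mathfrak R^{\rm counts}\asymp\psi_{a_1}$. Put $m=\lceil(n\Delta^{-a_1})^{1/(2s+1)}\rceil$.

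*Upper bound.* We use the policies with one claim, as in Comte *et al.* (2014, Section 3.4). Their number $Z_1$ is binomial with parameters $(n,\alpha_1)$. Estimate $F(1-iu)$ by the mean of $e^{-(1-iu)Y_j(\Delta)}$ over these policies, or by $0$ if $Z_1=0$, and cut off at $m$. Given $Z_1\ge1$, this mean is unbiased, with variance at most $1/Z_1$. The risk is therefore at most
$$Bm^{-2s}+m\,\mathbb E(\mathbf 1_{Z_1\ge1}/Z_1)+M\,\mathbb P(Z_1=0)\le Bm^{-2s}+\frac{2m+M}{n\alpha_1}.$$
By (4), this is $O(\psi_{a_1})$ if $n\ge\Delta^{a_1}$. Otherwise, use the estimator $0$.

*Lower bound.* Take for mixing law the law $\tilde\nu$ of Section 5.3, for which
$$\alpha_k\le c_*\Delta^{-a_1}\Gamma(k+a_1)/k!\le C\Delta^{-a_1}k^{a_1-1},\qquad k\ge1 .$$
Let $\varphi$ be a Gaussian density with variance $1$ and a mean so large that $\int e^{-5x}\varphi\le\rho^5/2$. Fix an integer $k_0>a_1+2$. Let $g\ne0$ be smooth, supported in $(0,1)$, with $\int x^kg(x)dx=0$ for $0\le k<k_0$. Set
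$$g_i(x)=c_1m^{-s}g(mx-i+1),\qquad f_\varsigma=\varphi+\sum_{i=1}^m\varsigma_ig_i,\qquad\varsigma\in[0,1]^m .$$
For $c_1$ small, $f_\varsigma$ is a density and $\varphi/2\le f_\varsigma\le2\varphi$. For each integer $k\ge0$, the Sobolev norm of order $k$ of $e^{-x}(f_\varsigma-\varphi)$ is $O(m^{k-s})$. By interpolation, its norm of order $s$ is bounded. Hence $f_\varsigma\in\mathcal F_s$ for $M$ and $B$ large.

Write $f=f_\varsigma$. The Fisher information on $\varsigma_i$ in one pair $(N(\Lambda\Delta),Y(\Delta))$ is
$$I=\sum_{k\ge1}\alpha_kk^2I_k,\qquad I_k=\int\frac{(g_i\star f^{\star(k-1)})^2}{f^{\star k}} .$$
We have $f=(\varphi+\bar f)/2$ for some density $\bar f$, so $f^{\star k}\ge\frac12\varphi\star f^{\star(k-1)}$. The binomial formula writes $f^{\star(k-1)}$ as a mixture of translates of the $\varphi^{\star j}$. By the convexity of $(x,y)\mapsto x^2/y$,
$$I_k\le2\sum_{j=0}^{k-1}\binom{k-1}j2^{1-k}\int\frac{(g_i\star\varphi^{\star j})^2}{\varphi^{\star(j+1)}} .$$
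The last integral is the second moment of $\mathbb E[(g_i/\varphi)(\xi_1)\mid\xi_1+\dots+\xi_{j+1}]$, computed for jumps with density $\varphi$. By Lemma 6.2, it is at most $(j+1)^{-k_0}\int g_i^2/\varphi$. The binomial weights put mass at most $e^{-(k-1)/8}$ on $j<(k-1)/4$. Thus $I_k\le Cc_1^2k^{-k_0}m^{-2s-1}$, and
$$nI\le Cc_1^2\,n\Delta^{-a_1}m^{-2s-1}\sum_{k\ge1}k^{a_1+1-k_0}\le1$$
for $c_1$ small.

Integrating along an edge of the cube $[0,1]^m$, the squared Hellinger distance between the laws of the sample at two adjacent vertices is at most $\frac14\sup nI\le\frac14$. Their total variation distance is thus at most $1/2$. The $g_i$ have disjoint supports, so Lemma 6.3 gives
$$\mathfrak R^{\rm counts}\ge\frac m{16}\min_i\|g_i\|^2\ge cm^{-2s}\ge c'\psi_{a_1}.\qquad\square$$

### 5.5. Proof of Theorem 3.1.

*Convergence of $\hat{\mathcal G}$.* Fix $z\in(0,z_0]$, so that $0<w(z)<1$. By [B] and the monotonicity of $\mu$,
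$$\log\frac{\Phi(z)}{\alpha_0}=\Delta\mu(\Delta)\int_{w(z)}^1\frac{\mu(\Delta v)}{\mu(\Delta)}dv\sim\Delta\mu(\Delta)\,G_\theta(w(z)).$$
Since $Q=\sum_{k\ge1}\alpha_kF^k$, we have $Q(2z)\le Q(z)$ and $Q(z)\ge\alpha_1F(z)$. Hence $\operatorname{Var}(\hat Q(z)/Q(z))\le1/(n\alpha_1F(z))\to0$. Likewise $\operatorname{Var}(\hat\alpha_0/\alpha_0)\to0$.

For $k,y>0$, the ratio $\log(1+ky)/\log(1+y)$ lies between $1$ and $k$. Apply this with $y=Q(z)/\alpha_0$ and $ky=\hat Q(z)/\hat\alpha_0$. It shows that $\log(\hat\Phi(z)/\hat\alpha_0)/\log(\Phi(z)/\alpha_0)\to1$ in probability. So $\hat{\mathcal G}(z)\to\mathcal G_{\theta,f}(z)$ in probability. By dominated convergence, $\mathbb E\operatorname{dist}(\hat{\mathcal G},\mathcal G_{\theta,f})\to0$.

*Compactness.* Any sequence in $\mathcal F_s$ is tight, so it has a subsequence which converges in law. Along it, $F(z)$ converges for $0\le\operatorname{Re}z\le1$, by uniform integrability. The limit has a density bounded by $M$, which belongs to $\mathcal F_s$ by Fatou's lemma. The Sobolev bound and dominated convergence then give convergence for $\|\cdot\|$. Thus $\mathcal F_s$ is compact, and $f\mapsto F(z)$ is continuous on it. It follows that $(\theta,f)\mapsto\mathcal G_{\theta,f}$ is continuous for $\operatorname{dist}$. By the choice of the estimator,
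$$\operatorname{dist}(\mathcal G_{\check\theta,\check f},\mathcal G_{\theta,f})\le2\operatorname{dist}(\hat{\mathcal G},\mathcal G_{\theta,f})+1/n\to0\quad\text{in probability}.$$
A continuous injection on a compact set has a continuous inverse, so it remains to prove injectivity.

*Injectivity.* Suppose that $G_\theta(w)=kG_{\tilde\theta}(\tilde w)$ on $(0,z_0]$, for some $k>0$. As $z\to0$, both $w(z)/z$ and $\tilde w(z)/z$ have finite positive limits, by (14). The function $G_0=-\log$ is unbounded at $0$, whereas $G_\theta(x)=(1-x^\theta)/\theta$ is bounded for $\theta>0$. So $\theta$ and $\tilde\theta$ are both zero or both positive.

In the first case, letting $z\to0$ gives $k=1$. In the second, it gives $k=\tilde\theta/\theta$. Then $w^\theta=\tilde w^{\tilde\theta}$, and comparing orders at $0$ gives $\theta=\tilde\theta$. In both cases $w=\tilde w$ on $(0,z_0]$. By analytic continuation, $f=\tilde f$. □

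### 5.6. Proof of Proposition 3.1.

Take $\sigma$ and $\tilde f$ as in Case II of Section 5.3, with $R=1$ and a small fixed $\epsilon$. They do not depend on $\Delta$. We have $\tilde f\in\mathcal F_s$, $\tilde f\ne f$ and $\sigma'(0)=1+\epsilon$.

Let $\mathcal P$ be the set of probabilities on $(0,\infty)$ with mean at most $1$. It is closed in the Polish space of probabilities on $(0,\infty)$, so it is a Baire space. For $\nu\in\mathcal P$, let $\nu'\in\mathcal P$ be the law of $\Lambda/(1+\epsilon)$. Let $\nu_n$ be the law with Laplace transform $L(\Delta_n\sigma(v/\Delta_n)/(1+\epsilon))$. It has the same mean as $\nu$, and $\nu_n\to\nu$ weakly. As in (20), the models $(\nu_n,f)$ and $(\nu',\tilde f)$ give the same law to $Y(\Delta_n)$.

Suppose that estimators $\check f_n$ are consistent under $(\nu,f)$ and $(\nu,\tilde f)$ for all $\nu\in\mathcal P$. Let $E_n=\{\|\check f_n-f\|<\|\tilde f-f\|/2\}$. Then $\mathcal P$ is the union of the sets
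$$\mathcal P_k=\{\nu:\ \mathbb P_{\nu,f}(E_n)\ge2/3\text{ and }\mathbb P_{\nu',\tilde f}(E_n)\le1/3\text{ for all }n\ge k\}.$$
Each $\alpha_j$ is weakly continuous in $\nu$. By Scheffé's lemma, the law of the sample is thus continuous in $\nu$ for the total variation distance, and the $\mathcal P_k$ are closed. By Baire's theorem, some $\mathcal P_k$ has an interior point $\nu$. For $n$ large, $\nu_n\in\mathcal P_k$, so that
$$2/3\le\mathbb P_{\nu_n,f}(E_n)=\mathbb P_{\nu',\tilde f}(E_n)\le1/3 .$$
This is a contradiction. □

## 6. APPENDIX

**Lemma 6.1.** (Schilling *et al.* (2012), Chapters 1 and 3.) *Let $S$ be continuous on $[0,\infty)$, with $S(0)=0$ and $S'$ completely monotone. Then $S(v)=bv+\int(1-e^{-vx})\Pi(dx)$ for some $b\ge0$ and some positive measure $\Pi$ on $(0,\infty)$. In particular, $\operatorname{Re}S(v)\ge S(\operatorname{Re}v)$ for $\operatorname{Re}v\ge0$. If moreover $S(\infty)=\infty$ and $\tilde L$ is the Laplace transform of a probability on $(0,\infty)$, then so is $\tilde L\circ S$.*

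**Lemma 6.2.** *Let $(U,V)$ be a Gaussian pair with correlation $\varrho$. If $g(U)$ is square integrable and orthogonal to the polynomials in $U$ of degree less than $k_0$, then $\mathbb E\big[\mathbb E(g(U)\mid V)^2\big]\le\varrho^{2k_0}\,\mathbb Eg(U)^2$.*

This follows by expanding $g$ in Hermite polynomials. For standardized variables, Mehler's identity gives $\mathbb E(\mathrm{He}_k(U)\mid V)=\varrho^k\mathrm{He}_k(V)$.

**Lemma 6.3.** (Assouad; see Tsybakov (2009), Theorem 2.12.) *Let $(\mathbb P_\varsigma)_{\varsigma\in\{0,1\}^m}$ be probabilities whose total variation distance is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator $\hat\varsigma$ satisfies $\max_\varsigma\mathbb E_\varsigma\sum_{i=1}^m\mathbf 1_{\hat\varsigma_i\ne\varsigma_i}\ge m/4$.*
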